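\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\eps}{\varepsilon}
\newcommand{\sobs}{s_{\rm obs}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}

\title{A Short Proof of the Convergence of Regression-Adjusted\\
Approximate Bayesian Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li \& Fearnhead (2018a) that
regression-adjusted approximate Bayesian computation is asymptotically
calibrated. After one affine change of variables, the joint posterior density
of the parameter and the summary tends to a product, and the theorem follows by
dominated convergence. The argument treats small and large bandwidths together
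and needs no rate in the normal approximation to the summary. The original
statement omits two conditions, on the smoothness of the limiting summary and
on the tails of the prior, and we show that it is false if either is left out.
With these supplied we obtain all of its conclusions. For twice differentiable
models whose summaries converge at rate $n^{-1/2}$, the admissible bandwidth
widens from $o(n^{-3/10})$ to $o(n^{-1/4})$, which is sharp.
\end{abstract}

\noindent Keywords: Approximate Bayesian computation; Bernstein--von Mises
theorem; Dominated convergence; Local-linear regression.

\section{Introduction}

Many statistical models are easy to simulate but have a likelihood that cannot
be computed. They can still be fitted by searching for parameter values whose
simulated output resembles the data. Indirect inference (Gouri\'eroux et al.,
1993) and synthetic likelihood (Wood, 2010) work in this way, as does
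approximate Bayesian computation (Beaumont et al., 2002).

In the last of these, the data are reduced to a $d$-dimensional summary, with
observed value $\sobs$ and with density $f_n(s\mid\theta)$ under the parameter
$\theta\in\mathbb{R}^p$. Given a prior density $\pi$, a kernel $K$ and a
bandwidth $\eps>0$, the method produces pairs $(\theta,s)$ with density
\begin{equation}\label{eq:joint}
\pi_\eps(\theta,s\mid\sobs)\propto
\pi(\theta)f_n(s\mid\theta)K\{\eps^{-1}(s-\sobs)\}.
\end{equation}
We refer to \eqref{eq:joint} as the posterior. The adjustment of Beaumont et
al.\ (2002) regresses $\theta$ on $s$ and subtracts from each draw the fitted
effect of the discrepancy $s-\sobs$.

The existing large-sample theory can be described informally for a summary that
converges at rate $n^{-1/2}$. Without adjustment the posterior overstates
uncertainty unless $\eps=o(n^{-1/2})$, and then the proportion of simulations
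accepted tends to zero (Frazier et al., 2018; Li \& Fearnhead, 2018a,b).
Theorem~1 of Li \& Fearnhead (2018a) states that the adjusted posterior and its
mean have the correct normal limits whenever $\eps=o(n^{-3/10})$. Its proof
uses ten lemmas, expansions imported from Li \& Fearnhead (2018b), and the
Bernstein--von Mises theorem for misspecified models of Kleijn \& van der Vaart
(2012). It needs different rescalings for bounded and unbounded $n^{1/2}\eps$,
and a rate of convergence for the regression coefficients.

Several related results are known. Thornton et al.\ (2017) allow the prior to
be replaced by a data-dependent distribution, for the same bandwidths, and Li
et al.\ (2024) sharpen the remainders in the underlying expansion. For the
unadjusted method, Frazier et al.\ (2018) use dominated convergence to avoid a
rate in the normal approximation, and show that the posterior mean is
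asymptotically unbiased when $\eps=o(n^{-1/4})$. Lawless et al.\ (2023) allow
the summaries to converge at different rates, and show that adjusting with the
limiting coefficients reduces the contribution of the bandwidth to the
contraction rate from $\eps$ to $\eps^2$.

Our aim is to prove the theorem of Li \& Fearnhead (2018a) directly. The
guiding intuition is theirs: given $s$, the parameter is nearly normal, with a
mean that is linear in $s$ and a constant variance; see also Fearnhead (2017).
What we add is a choice of coordinates in which the residual from this mean is
asymptotically independent of the regressor, and the regressor is nondegenerate
for every bandwidth. Limits of moments can then replace all the expansions. The
theorem is false exactly as printed, so we state it with two further
conditions, versions of which are used tacitly in the original proof.
Section~\ref{sec:examples} shows that neither can be omitted.

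\section{Notation and Set-up}\label{sec:setup}

Let $S_n$ have density $f_n(s\mid\theta)$, and let $\sobs$ be a draw of $S_n$
under the true parameter $\theta_0$. Write $\mathcal{P}$ for the support of the
prior and $\eps_n$ for the bandwidth at sample size $n$. The symbols
$\Pi_\eps$, $E_\eps$, $\var_\eps$ and $\cov_\eps$ refer to \eqref{eq:joint}
with $\sobs$ held fixed. We use $N(x;\mu,\Sigma)$ for a normal density and
$\phi$ for the standard normal density in any dimension.

Fix a sequence $a_n\to\infty$ and a measurable function $s(\theta)$ from
$\mathcal{P}$ to $\mathbb{R}^d$, and let $g_n(w\mid\theta)$ be the density of
$a_n\{S_n-s(\theta)\}$. We work under the following conditions.

\begin{condition}\label{c:prior}
The prior density is continuous and positive at $\theta_0$.
\end{condition}

\begin{condition}\label{c:kernel}
We have $K(v)=\overline K(v^T\Lambda v)$, with $\Lambda$ positive definite and
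$\overline K:[0,\infty)\to[0,1]$ non-increasing. Also $\int K(v)\,dv>0$, and
$(1+\|v\|)^kK(v)$ is bounded for every $k$.
\end{condition}

\begin{condition}\label{c:ident}
The function $s(\theta)$ is differentiable at $\theta_0$, with derivative
$Ds(\theta_0)$ of rank $p$. For every $\delta>0$, $\|s(\theta)-s(\theta_0)\|$
is bounded away from zero on
$\{\theta\in\mathcal{P}:\|\theta-\theta_0\|>\delta\}$.
\end{condition}

\begin{condition}\label{c:local}
There are a positive-definite matrix $A(\theta_0)$ and a neighbourhood
$\mathcal{P}_0$ of $\theta_0$ such that (i)
$g_n(w_n\mid\theta_n)\to N\{w;0,A(\theta_0)\}$ whenever $w_n\to w$ and
$\theta_n\to\theta_0$; and (ii) for every $k$, $(1+\|w\|)^kg_n(w\mid\theta)$ is
bounded uniformly in $n$, $w$ and $\theta\in\mathcal{P}_0$.
\end{condition}

\begin{condition}\label{c:moments}
For every $k\geq0$, $\int\|w\|^kg_n(w\mid\theta)\,dw$ is bounded uniformly in
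$n$ and $\theta\in\mathcal{P}$.
\end{condition}

These follow from Conditions 1--5 of Li \& Fearnhead (2018a). For the first
three this is immediate. For the other two, recall that those authors take a
covariance matrix $A(\theta)$ that is positive definite and bounded on
$\mathcal{P}$ and continuous near $\theta_0$, and restrict the density
$f_{W_n}$ of $W_n=a_nA(\theta)^{-1/2}\{S_n-s(\theta)\}$. For $\theta$ near
$\theta_0$, it must differ from $\phi$ by at most $o(a_n^{-2/5})$ times a fixed
bounded function with tails $O\{\exp(-c\|w\|^\alpha)\}$, where $c,\alpha>0$.
For the remaining $\theta$, it must have tails that are uniformly of this form.
Since
\[
g_n(w\mid\theta)=|A(\theta)|^{-1/2}f_{W_n}\{A(\theta)^{-1/2}w\mid\theta\},
\]
the first requirement gives Condition~\ref{c:local} on a small ball. Together
the two requirements bound every moment of $W_n$, and hence of
$A(\theta)^{1/2}W_n$, which gives Condition~\ref{c:moments}.

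The two further conditions concern the tails of the prior and the remainder
\[
R(\theta)=s(\theta)-s(\theta_0)-Ds(\theta_0)(\theta-\theta_0).
\]

\begin{condition}\label{c:tail}
For some $k\geq0$,
$\int(1+\|\theta\|)\{1+\|s(\theta)\|\}^{-k}\pi(\theta)\,d\theta<\infty$.
\end{condition}

\begin{condition}\label{c:smooth}
For some $\gamma\in[1,2]$, $R(\theta)=O(\|\theta-\theta_0\|^\gamma)$ as
$\theta\to\theta_0$.
\end{condition}

Condition~\ref{c:tail} holds for any prior with a finite mean. The original
proof takes its results on posterior means from Li \& Fearnhead (2018b), whose
Condition 3(iii) asks for a finite second moment. Condition~\ref{c:smooth} is
automatic for $\gamma=1$, and holds with $\gamma=2$ if $s(\theta)$ is twice
differentiable at $\theta_0$. Li \& Fearnhead (2018a) assume only one
continuous derivative, but their Lemma~2 replaces $s(\theta)$ by its
linearization whenever $a_n\eps_n^2\to0$, which treats the remainder as
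quadratic.

\section{Asymptotics of Approximate Bayesian Computation}

\subsection{Posterior}\label{sec:posterior}

We begin by choosing coordinates. Let
$I(\theta_0)=Ds(\theta_0)^TA(\theta_0)^{-1}Ds(\theta_0)$. The columns of
$A(\theta_0)^{-1/2}Ds(\theta_0)I(\theta_0)^{-1/2}$ are orthonormal, so some
orthogonal matrix $U$ maps them to the first $p$ coordinate vectors. Replace
$\theta$ by $I(\theta_0)^{1/2}(\theta-\theta_0)$, the summary $s$ by
$UA(\theta_0)^{-1/2}\{s-s(\theta_0)\}$, and $K(v)$ by
$K\{A(\theta_0)^{1/2}U^Tv\}$. This preserves
Conditions~\ref{c:prior}--\ref{c:smooth}, and it commutes both with forming the
posterior and with least squares regression. In this subsection and in the
proofs we may therefore assume that
\begin{equation}\label{eq:standard}
\theta_0=0,\qquad A(\theta_0)=I_d,\qquad I(\theta_0)=I_p,\qquad
s(\theta)=(\theta,0)+R(\theta),\qquad R(\theta)=o(\|\theta\|).
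\end{equation}
Here each $x\in\mathbb{R}^d$ is split as
$(x_1,x_2)\in\mathbb{R}^p\times\mathbb{R}^{d-p}$, the second block being absent
if $d=p$.

The observed noise, the argument of the kernel and the simulated noise are
\[
z=a_n\sobs,\qquad v=\eps_n^{-1}(s-\sobs),\qquad w=a_n\{s-s(\theta)\}.
\]
In place of $(\theta,s)$ we use
\begin{equation}\label{eq:tu}
t=a_n(\theta-s_1),\qquad u_1=\eps_n^{-1}(s-\sobs)_1,\qquad
u_2=(\eps_n^{-1}+a_n)(s-\sobs)_2 .
\end{equation}
The map $(\theta,s)\mapsto(t,u)$ is an affine bijection, so the posterior
density of $(t,u)$ is proportional to
\begin{equation}\label{eq:h}
h_n(t,u)=\pi(\theta)\,g_n(w\mid\theta)\,K(v).
\end{equation}
With $\lambda_n=a_n\eps_n/(1+a_n\eps_n)\in(0,1)$, the arguments on the right
are
\begin{equation}\label{eq:args}
\theta=a_n^{-1}(z_1+t)+\eps_nu_1,\qquad
v=\bigl(u_1,(1-\lambda_n)u_2\bigr),\qquad
w=(-t,\;z_2+\lambda_nu_2)-a_nR(\theta).
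\end{equation}

To see the purpose of \eqref{eq:tu}, suppose that the prior is flat, $g_n=\phi$
and $R=0$. Then $h_n$ is proportional to
$\phi(t)\,\phi(z_2+\lambda_nu_2)\,K\{u_1,(1-\lambda_n)u_2\}$, so $t$ is
standard normal and independent of $u$. The factor involving $u$ remains
integrable at both $\lambda_n=0$ and $\lambda_n=1$, which correspond to very
small and very large bandwidths. The more obvious regressor $v$ degenerates as
$\lambda_n\to1$ if $d>p$, because the accepted summaries then lie much closer
to the surface $\{s(\theta)\}$ than the kernel requires.

The next result supplies the two bounds needed to pass to the limit in
\eqref{eq:h}. All proofs are in the Appendix.

\begin{proposition}\label{prop:bounds}
Suppose that Conditions~\ref{c:prior}--\ref{c:smooth} and \eqref{eq:standard}
hold, and that $\eps_n=O(a_n^{-1/\gamma})$. Then there is $\delta>0$ with the
following properties.
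\begin{itemize}
\item[(i)] For every $k\geq0$ there is a constant $C_k$, free of $n$ and $z$,
such that
\[
h_n(t,u)\leq C_k(1+\|z\|)^{2k}(1+\|t\|+\|u\|)^{-k}
\quad\text{wherever }\|\theta\|\leq\delta .
\]
\item[(ii)] The random variable
\[
T_n=\int_{\|\theta\|>\delta}(1+\|t\|)(1+\|u\|)^2\,h_n(t,u)\,dt\,du
\]
tends to zero in probability.
\end{itemize}
\end{proposition}

\subsection{Regression-Adjusted Posterior}\label{sec:adjusted}

The least squares coefficient matrix under the posterior, the adjusted
parameter and its mean are
\[
\beta_\eps=\cov_\eps(\theta,s)\var_\eps(s)^{-1},\qquad
\theta^*=\theta-\beta_\eps(s-\sobs),\qquad
\theta^*_\eps=E_\eps(\theta^*).
\]
In practice $\beta_\eps$ is replaced by an estimate $\widetilde\beta_\eps$.
This may depend on the data and on simulations, and is held fixed when the
posterior distribution of $\theta^*$ is formed. We state the main result in the
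original coordinates.

\begin{theorem}\label{thm:main}
Suppose that Conditions~\ref{c:prior}--\ref{c:smooth} hold, and that
$\eps_n=o(a_n^{-1/\gamma})$ or $\eps_n=O(a_n^{-1})$. Then $\beta_\eps$ and
$\theta^*_\eps$ are well defined with probability tending to one,
\begin{equation}\label{eq:shape}
\sup_{B}\left|\Pi_\eps\{a_n(\theta^*-\theta^*_\eps)\in B\mid\sobs\}
-\int_BN\{x;0,I(\theta_0)^{-1}\}\,dx\right|\to0
\end{equation}
in probability, where $B$ ranges over the Borel subsets of $\mathbb{R}^p$, and
\begin{equation}\label{eq:mean}
a_n(\theta^*_\eps-\theta_0)\to N\{0,I(\theta_0)^{-1}\}
\end{equation}
in distribution. Both limits remain valid when $\theta^*$ is formed with any
$\widetilde\beta_\eps$ for which
$a_n\eps_n(\widetilde\beta_\eps-\beta_\eps)=o_p(1)$.
\end{theorem}

Taking $\gamma=5/3$ gives every conclusion of Theorem~1 of Li \& Fearnhead
(2018a), over its whole range $\eps_n=o(a_n^{-3/5})$. Taking $\gamma=2$ extends
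the range to $\eps_n=o(a_n^{-1/2})$.

In the original proof the exponent $3/5$ arises from showing that $\beta_\eps$
is within $o_p\{(a_n\eps_n)^{-1}\}$ of its limit, using the assumed rate
$a_n^{-2/5}$ of the normal approximation. That step is not needed here. Fitted
values are unchanged by an invertible linear map of the regressors, so we can
regress on $u$ instead of $s$. It is then enough that
$\cov_\eps(t,u)\var_\eps(u)^{-1}$ tends to zero, however slowly.

\section{Examples}\label{sec:examples}

Here we show that Conditions~\ref{c:tail} and~\ref{c:smooth} cannot be dropped.
Take $p=d=1$, $\theta_0=0$, $a_n=n^{1/2}$ and $K(v)=\exp(-v^2/2)$, and let
$S_n$ be the mean of $n$ independent $N\{s(\theta),1\}$ observations. The
summary is exactly normal, with $A(\theta)=1$. Hence all six conditions of Li
\& Fearnhead (2018a) hold provided that the prior is smooth and positive near
zero, and that $s(\theta)$ is continuously differentiable and satisfies
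Condition~\ref{c:ident}.

First let the parameter space be $[-1/2,1/2]$, with a uniform prior, and let
$s(\theta)=\theta+|\theta|^\gamma$, where $1<\gamma\leq2$. This function is
continuously differentiable, with $Ds(0)=1$ and
$|s(\theta)|\geq(1-2^{1-\gamma})|\theta|$. The original conditions therefore
hold, as do Conditions~\ref{c:prior}--\ref{c:smooth}, and $I(\theta_0)=1$.

\begin{proposition}\label{prop:sharp}
In this model take $\eps_n=a_n^{-1/\gamma}$. Let $\xi$ and $\xi'$ be
independent standard normal variables, and put $\kappa=E(|\xi|^\gamma)$. Then
$a_n\theta^*_\eps\to N(-\kappa,1)$ in distribution. The total variation
distance between the posterior law of $a_n(\theta^*-\theta^*_\eps)$ and the law
of $\xi'-|\xi|^\gamma+\kappa$ tends to zero in probability.
\end{proposition}

Since $\kappa>0$ and the last law has variance greater than one, both
\eqref{eq:shape} and \eqref{eq:mean} fail. Thus the rate $o(a_n^{-1/\gamma})$
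in Theorem~\ref{thm:main} is sharp for every $\gamma\in(1,2]$. If $\gamma<5/3$
then $a_n^{-1/\gamma}=o(a_n^{-3/5})$, so the example contradicts the theorem as
originally printed, and $5/3$ is the smallest exponent in
Condition~\ref{c:smooth} that repairs it.

Next let the prior be Cauchy and $s(\theta)=\tanh\theta$. The original
conditions hold, and so does Condition~\ref{c:smooth} with $\gamma=2$. The
integral $\int f_n(s\mid\theta)K\{\eps_n^{-1}(s-\sobs)\}\,ds$ is a positive
continuous function of $\tanh\theta$ on $[-1,1]$, so it is bounded away from
zero in $\theta$. Hence $E_\eps(|\theta|)=\infty$ for every $n$ and $\sobs$,
whereas $E_\eps(|s|)<\infty$. It follows that $\theta-\beta(s-\sobs)$ has no
posterior mean for any $\beta$, and some restriction on the prior, such as
Condition~\ref{c:tail}, is required.

\section{Discussion}

The largest usable bandwidth is set by how far $s(\theta)$ departs from
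linearity across the acceptance region, and not by how fast the summary becomes
normal. For twice differentiable models, calibration holds whenever
$\eps_n=o(a_n^{-1/2})$. This is also the range for which Li \& Fearnhead
(2018a, Theorem~2) state their results on acceptance probabilities. We have not
revisited those results, nor the Monte Carlo error in estimating $\beta_\eps$.

\section*{Appendix}

\subsection*{Proof of Result from Section~\ref{sec:posterior}}

Throughout the Appendix we assume \eqref{eq:standard}, write $a=a_n$ and
$\eps=\eps_n$, and discard finitely many $n$ so that $\eps\leq1\leq a$. Put
$b=\eps+a^{-1}$. Constants $C$ and $C_k$ may change from line to line, but do
not depend on $n$, $z$, $t$ or $u$.

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
The assumption on the bandwidth gives $ab^\gamma=O(1)$, and so
$b=O(a^{-1/2})$. Let $\rho=(1+\|z\|)(1+\|v\|)(1+\|w\|)$. Both parts come from
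the identity $s(\theta)=\eps v+(z-w)/a$, which gives
\begin{equation}\label{eq:key}
\|s(\theta)\|\leq b\rho .
\end{equation}
Choose $\delta$ so that, on the ball $\|\theta\|\leq\delta$, we have
$\theta\in\mathcal{P}_0$, $0<\pi(\theta)\leq C$,
$\|R(\theta)\|\leq\|\theta\|/2$ and $\|R(\theta)\|\leq C\|\theta\|^\gamma$.

(i) On this ball $\|\theta\|\leq2\|s(\theta)\|\leq2b\rho$, so
$a\|R(\theta)\|\leq Cab^\gamma\rho^\gamma\leq C\rho^2$. By \eqref{eq:args},
\[
t=-w_1-aR_1(\theta),\qquad u_1=v_1,\qquad u_2=v_2+w_2-z_2+aR_2(\theta),
\]
and therefore $1+\|t\|+\|u\|\leq C\rho^2$. Conditions~\ref{c:kernel}
and~\ref{c:local}(ii) give
\[
h_n(t,u)\leq C_k(1+\|v\|)^{-2k}(1+\|w\|)^{-2k}=C_k(1+\|z\|)^{2k}\rho^{-2k},
\]
and (i) follows.

(ii) We integrate over $(\theta,v)$. Since $t=a\theta-z_1-a\eps v_1$ and
$u=(v_1,(1+a\eps)v_2)$,
\[
(1+\|t\|)(1+\|u\|)^2\leq4a^3(1+\|\theta\|)\rho^3,\qquad
dt\,du=a^p(1+a\eps)^{d-p}\,d\theta\,dv\leq(2a)^d\,d\theta\,dv .
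\]
For $\|\theta\|>\delta$, Condition~\ref{c:ident} and \eqref{eq:key} give
$1+\|s(\theta)\|\leq Cb\rho$. Multiplying the integrand by
$[Cb\rho/\{1+\|s(\theta)\|\}]^k$ can therefore only increase it. Averaging over
$z$, whose density is $g_n(z\mid0)$, we obtain
\[
E(T_n)\leq C_ka^{d+3}b^k\int_{\mathcal{P}}
\frac{(1+\|\theta\|)\pi(\theta)}{\{1+\|s(\theta)\|\}^k}
\left\{\iint\rho^{k+3}g_n(z\mid0)\,g_n(w\mid\theta)\,K(v)\,dz\,dv\right\}
d\theta .
\]
By Condition~\ref{c:local}(ii), $(1+\|z\|)^{k+3}g_n(z\mid0)\leq C_k$. For fixed
$\theta$ and $v$, the vector $w=z+a\eps v-as(\theta)$ is a translate of $z$.
The double integral is thus at most
\[
C_k\int(1+\|v\|)^{k+3}K(v)\,dv\int(1+\|w\|)^{k+3}g_n(w\mid\theta)\,dw,
\]
which is bounded in $n$ and $\theta$ by Conditions~\ref{c:kernel}
and~\ref{c:moments}. Take $k>2d+6$ large enough for Condition~\ref{c:tail}.
Then $E(T_n)=O(a^{d+3-k/2})\to0$, and Markov's inequality gives (ii).
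\end{proof}

\subsection*{Proof of Result from Section~\ref{sec:adjusted}}

We use the almost sure representation theorem: if random vectors converge in
distribution, then there are vectors with the same individual laws that
converge almost surely (van der Vaart, 1998, Theorem~2.19).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Delta_n=a\eps(\widetilde\beta_\eps-\beta_\eps)$, with $\Delta_n=0$ if
$\beta_\eps$ itself is used or is undefined. Let $d_n$ be the supremum in
\eqref{eq:shape} and let $m_n=a\theta^*_\eps-z_1$. By
Condition~\ref{c:local}(i) and Scheff\'e's lemma, $z\to Z\sim N(0,I_d)$ in
distribution. It therefore suffices to show that $d_n$ and $m_n$ are defined
with probability tending to one and converge to zero in probability.

\emph{Step 1: fixing the data.} It is enough to prove this along a further
subsequence of any given subsequence, so assume that
$\lambda_n\to\lambda\in[0,1]$. For each $n$, the quantities $d_n$, $m_n$ and
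$T_n$ are functions of $(z,\Delta_n)$. By Proposition~\ref{prop:bounds}(ii),
$(z,\Delta_n,T_n)\to(Z,0,0)$ in distribution, and by the representation theorem
we may take this convergence to be almost sure. Fix a sample point at which it
holds. The rest of the argument is deterministic.

\emph{Step 2: the limit of the posterior.} Fix $(t,u)$. By \eqref{eq:args},
$\theta=O(b)\to0$. Also $aR(\theta)\to0$: if $\eps=O(a^{-1})$ then
$aR(\theta)=o(ab)=o(1)$, and otherwise $\gamma>1$ and
$aR(\theta)=O(a\eps^\gamma+a^{1-\gamma})=o(1)$. Hence \eqref{eq:h},
\eqref{eq:args} and Conditions~\ref{c:prior} and~\ref{c:local}(i) give
\[
h_n(t,u)\to h(t,u)
=\pi(0)\,\phi(t)\,\phi(Z_2+\lambda u_2)\,K\{u_1,(1-\lambda)u_2\},
\]
provided that $K$ is continuous at $\bar v=(u_1,(1-\lambda)u_2)$. This holds
for almost every $u$, because $\overline K$ has at most countably many
discontinuities and $\bar v^T\Lambda\bar v$ is a nonconstant polynomial in $u$,
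whose level sets are null.

Apply dominated convergence to $h_n1_{\{\|\theta\|\leq\delta\}}$, using
Proposition~\ref{prop:bounds}(i) with $k=p+d+4$. Together with $T_n\to0$ this
gives $\int(1+\|t\|)(1+\|u\|)^2|h_n-h|\,dt\,du\to0$. Since $K$ is positive near
the origin, $\int h>0$. The normalized densities $\psi_n=h_n/\int h_n$ and
$\psi=h/\int h$ thus exist for large $n$ and satisfy
\begin{equation}\label{eq:L1}
\int(1+\|t\|)(1+\|u\|)^2\,|\psi_n(t,u)-\psi(t,u)|\,dt\,du\to0 .
\end{equation}
Here $\psi(t,u)=\phi(t)q(u)$, where $q$ has finite second moments and, being a
density on $\mathbb{R}^d$, has a nonsingular covariance matrix $\Sigma$. By
\eqref{eq:L1},
\begin{equation}\label{eq:mom}
E_\eps(t)\to0,\qquad E_\eps(u)=O(1),\qquad\cov_\eps(t,u)\to0,\qquad
\var_\eps(u)\to\Sigma .
\end{equation}
In particular, $\beta_\eps$ and $\theta^*_\eps$ exist for large $n$.

\emph{Step 3: the regression.} The vector $u$ is an invertible linear function
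of $s-\sobs$, and $a\theta=z_1+t+a\eps u_1$. Therefore
\[
a\beta_\eps(s-\sobs)=\cov_\eps(a\theta,u)\var_\eps(u)^{-1}u
=a\eps u_1+\cov_\eps(t,u)\var_\eps(u)^{-1}u .
\]
Moreover $a(\widetilde\beta_\eps-\beta_\eps)(s-\sobs)=\Delta_nv$. When both are
subtracted from $a\theta$, the term $a\eps u_1$ cancels exactly, leaving
\begin{equation}\label{eq:adj}
a\theta^*=z_1+t-B_nu,\qquad
B_n=\cov_\eps(t,u)\var_\eps(u)^{-1}
+\Delta_n\operatorname{diag}\{I_p,(1-\lambda_n)I_{d-p}\}.
\end{equation}
By \eqref{eq:mom}, $B_n\to0$ and $m_n=E_\eps(t-B_nu)\to0$.

Finally, $a(\theta^*-\theta^*_\eps)=t-B_nu-m_n$. Replacing $\psi_n$ by $\psi$
changes the law of this vector by at most $\int|\psi_n-\psi|$ in total
variation. Under $\psi$ its conditional law given $u$ is $N(-B_nu-m_n,I_p)$,
and the total variation distance between $N(\mu,I_p)$ and $N(0,I_p)$ is at most
$\|\mu\|$. Hence
\[
d_n\leq\int|\psi_n-\psi|\,dt\,du+\int\|B_nu+m_n\|\,q(u)\,du\to0 .\qedhere
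\]
\end{proof}

\subsection*{Proof of Result from Section~\ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The model has the form \eqref{eq:standard} with $R(\theta)=|\theta|^\gamma$,
and Proposition~\ref{prop:bounds} applies. Fix the data as in Step~1, with
$\Delta_n=0$. Now $a\eps^\gamma=1$ and $a\eps\to\infty$, so for fixed $(t,u)$
\[
aR(\theta)=|\theta/\eps|^\gamma=|u+(z+t)/(a\eps)|^\gamma\to|u|^\gamma .
\]
The dominated convergence argument of Step~2 then gives \eqref{eq:L1} with
$\psi(t,u)=\phi(t+|u|^\gamma)\phi(u)$, which is the density of
$(\xi'-|\xi|^\gamma,\xi)$. Under this density $E(t)=-\kappa$, $E(u)=0$,
$\var(u)=1$ and, by symmetry, $\cov(t,u)=0$. In \eqref{eq:adj} we therefore
have $B_n\to0$ and $m_n\to-\kappa$. As $a\theta^*_\eps=z+m_n$, the first claim
follows.

Under $\psi$ and given $u$, the variables $t-B_nu-m_n$ and $t+\kappa$ are
normal with unit variance. As in Step~3, the distance in the second claim is
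thus at most
$\int|\psi_n-\psi|\,dt\,du+\int|B_nu+m_n+\kappa|\,\phi(u)\,du$, which tends to
zero.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Beaumont, M. A., Zhang, W. \& Balding, D. J. (2002). Approximate Bayesian
computation in population genetics. \emph{Genetics} \textbf{162}, 2025--35.

\item Fearnhead, P. (2017). Asymptotics of ABC. arXiv:1706.07712.

\item Frazier, D. T., Martin, G. M., Robert, C. P. \& Rousseau, J. (2018).
Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}
\textbf{105}, 593--607.

\item Gouri\'eroux, C., Monfort, A. \& Renault, E. (1993). Indirect inference.
\emph{J. Appl. Economet.} \textbf{8}, S85--S118.

\item Kleijn, B. J. K. \& van der Vaart, A. W. (2012). The
Bernstein--von-Mises theorem under misspecification. \emph{Electron. J.
Statist.} \textbf{6}, 354--81.

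\item Lawless, C., Robert, C. P., Rousseau, J. \& Ryder, R. J. (2023).
Asymptotics of approximate Bayesian computation when summary statistics
converge at heterogeneous rates. arXiv:2311.10080.

\item Li, W. \& Fearnhead, P. (2018a). Convergence of regression-adjusted
approximate Bayesian computation. \emph{Biometrika} \textbf{105}, 301--18.
arXiv:1609.07135.

\item Li, W. \& Fearnhead, P. (2018b). On the asymptotic efficiency of
approximate Bayesian computation estimators. \emph{Biometrika} \textbf{105},
285--99. arXiv:1506.03481.

\item Li, W., White, R. \& Prangle, D. (2024). Optimal combination of composite
likelihoods using approximate Bayesian computation with application to
state-space models. arXiv:2404.02313.

\item Thornton, S., Li, W. \& Xie, M. (2017). An effective likelihood-free
approximate computing method with statistical inferential guarantees.
arXiv:1705.10347.

\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge:
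Cambridge University Press.

\item Wood, S. N. (2010). Statistical inference for noisy nonlinear ecological
dynamic systems. \emph{Nature} \textbf{466}, 1102--4.
\end{list}

\end{document}
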